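# A Design-Free Decomposition of Convex Function Classes into Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that partially linear models are universal among convex function classes. Let $\mathcal F$ be a convex, possibly unbounded class whose fat-shattering dimension at a single scale $\varepsilon$ is $v<\infty$. Then $\mathcal F\subset\mathcal G+\mathcal H$, where $\mathcal G$ is spanned by $O(v)$ features and $\mathcal H$ has $L^2(Q)$ entropy $O(v)$ at scale $O(\varepsilon)$. One decomposition serves all finitely supported distributions $Q$, and all constants are universal. The converse also holds. Thus, for convex classes, the logarithmic gap between entropy and fat-shattering dimension is caused entirely by one linear subspace. For Gaussian noise of variance $\sigma^2$, we deduce that the minimax squared error of any convex class under the worst fixed design has the order of $\min\{\sigma^2,\ \inf_\varepsilon(\varepsilon^2+\sigma^2\operatorname{fat}(\mathcal F,\varepsilon)/n)\}$. Whenever this is below $\sigma^2$, the rate is attained by least squares with unpenalized, design-independent features and a finite nonparametric part. For classes bounded by $\sigma$, the same rate holds for random design with an unknown discrete input distribution.

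## 1 INTRODUCTION

A partially linear model describes the response as

$$Y_i=\phi(X_i)^\top\theta+h(X_i)+\xi_i,\qquad 1\le i\le n. \tag{1}$$

The feature map $\phi$ is fixed in advance, $\theta\in\mathbb R^d$ is unconstrained, $h$ belongs to a bounded class $\mathcal H$ of small metric entropy, and $\xi_i$ is noise. Huang and Szepesvári [2014] gave finite-sample risk bounds for this model in terms of $d$ and the entropy of $\mathcal H$. They argued that the unpenalized parametric part comes at a modest price, so that the model can combine the advantages of parametric and nonparametric methods.

That work, like most of the semiparametric literature, treats (1) as prior knowledge supplied by the user. We ask the converse question: which models have this form, whether or not they were built that way? Any class can be written as in (1) if $d$ or $\mathcal H$ is large enough, so the question is quantitative. Neither part should be more complex than the class itself, and the features should not depend on the input distribution.

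Our answer is that all convex classes do. We measure complexity by the fat-shattering dimension of Kearns and Schapire [1994], whose finiteness characterizes distribution-free learnability of bounded classes [Bartlett et al., 1996, Alon et al., 1997]. If a convex class has dimension $v$ at scale $\varepsilon$, then $O(v)$ features can be split off so that the remainder has uniform $L^2$ entropy $O(v)$ at scale $O(\varepsilon)$. At larger scales this entropy decays polynomially (Theorem 3.1). Up to constants, no smaller decomposition exists (Proposition 3.2).

Two consequences follow. For regression with Gaussian noise, the fat-shattering dimension determines the worst-design minimax risk of every convex class up to a universal factor (Theorem 3.3). Moreover, adding $d$ free features to a convex class changes this rate by $\sigma^2d/n$, again up to universal factors (Corollary 3.4).

The closest results are two comparisons between entropy and dimension. Mendelson and Vershynin [2003] proved that a class bounded by $b$ has uniform entropy $O(v\log(b/\varepsilon))$ at scale $O(\varepsilon)$. The logarithm is needed even for convex classes, and for the model (1) the entropy is infinite. Rudelson and Vershynin [2006] removed the logarithm when the dimension halves each time the scale grows by a fixed factor. This excludes every class with an unconstrained parametric part. We show that, under convexity, such a part is the only obstruction. Our proof uses both theorems.

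On the statistical side, Yang and Barron [1999] determined minimax rates from global entropy for sufficiently rich classes. Neykov [2022] characterized the Gaussian minimax risk of a convex set, for one given design, by its local entropy; see also Pathak and Zhivotovskiy [2026]. Least squares over the convex set itself can be far from optimal [Chatterjee, 2014]. For purely linear models, distribution-free risk bounds of order $d/n$ are due to Forster and Warmuth [2002] and Mourtada et al. [2021]. To our knowledge, neither the design-free decomposition nor the logarithm-free combinatorial formula for the rate has appeared before.

The proof has two steps. We first choose $O(v)$ inputs by maximizing a volume, and show that the values of a function there determine it up to a set of small uniform entropy. Volumes of coordinate projections were linked to shattering by Vershynin [2005]. We then replace this nonlinear reconstruction by a linear one that works for all designs. Here we borrow the regular ellipsoids of Pisier [1989] and a Gaussian linearization device from the theory of $K$-convexity [Bourgain and Milman, 1987, Pisier, 1989]. We combine them with a minimax argument over designs and an induction over scales, in the spirit of Artstein et al. [2004].

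Section 2 fixes notation. Section 3 states the results and gives examples that show their limits. The proofs are in the Appendix.

## 2 PROBLEM SETTING AND NOTATION

The input space $\mathcal X$ is an arbitrary nonempty set, and a *class* is a nonempty set of real functions on it. Sums of classes are Minkowski sums. We write $\mathcal F|_J$ for the set of restrictions to $J\subset\mathcal X$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**Definition 1.** *A finite set $J\subset\mathcal X$ is $u$-shattered by $\mathcal F$ if there is $y\in\mathbb R^J$ such that, for every $\omega\in\{-1,1\}^J$, some $f\in\mathcal F$ satisfies $\omega_x(f(x)-y_x)\ge u$ for all $x\in J$. The supremum of the sizes of such sets is $\operatorname{fat}(\mathcal F,u)$.*

If $\mathcal F$ is convex, then $J$ is $u$-shattered exactly when $\mathcal F|_J$ contains a translate of $[-u,u]^J$. Indeed, no linear functional strictly separates a point of $y+[-u,u]^J$ from all $2^{|J|}$ witnesses: take $\omega$ to be the signs of its coefficients.

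Let $N(A,A')$ be the least number of translates of $A'$ that cover $A$. For a probability measure $Q$, put $\|f\|_Q^2=\int f^2\,dQ$ and $B_Q=\{f:\|f\|_Q\le1\}$.

**Definition 2.** *The uniform entropy of $\mathcal H$ is $\operatorname{ent}(\mathcal H,u)=\sup_Q\log N(\mathcal H,uB_Q)$, where $Q$ ranges over finitely supported probability measures on $\mathcal X$.*

In the regression problem we observe $Y_i=f^*(X_i)+\xi_i$ for $1\le i\le n$. Under *fixed design* the inputs are deterministic, and the error is measured by $\|f\|_n^2=\frac1n\sum_if(X_i)^2$. Under *random design* they are drawn independently from an unknown law $P$, independently of the noise, and the error is measured by $\|\cdot\|_P^2$. We take $P$ to have countable support, so that $\mathcal X$ needs no measurable structure (see Remark 3.3).

For independent $\mathcal N(0,\sigma^2)$ noise, the two minimax risks are

$$R_n^{\rm fix}(\mathcal F)=\sup_{X_{1:n}}\ \inf_{\hat f}\ \sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_n^2,\qquad R_n^{\rm ran}(\mathcal F)=\inf_{\hat f}\ \sup_{P}\ \sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_P^2,$$

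where estimators may be randomized. We will compare both with

$$r_n(\mathcal F)=\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{\sigma^2\operatorname{fat}(\mathcal F,\varepsilon)}{n}\Big\}.$$

## 3 ASSUMPTIONS AND RESULTS

### 3.1 Assumptions

**Assumption 3.1** (Convexity). *The class $\mathcal F$ is a convex set.*

**Assumption 3.2** (Finite Dimension at One Scale). *For a given $\varepsilon>0$, $v=\operatorname{fat}(\mathcal F,\varepsilon)$ is finite.*

*Remark 3.1.* The class need not be bounded, symmetric or closed. Its dimension may be infinite below the scale $\varepsilon$ and need not decrease above it. For instance, a $d$-dimensional linear space has fat-shattering dimension $d$ at every scale.

The last assumption is used only for the risk bounds.

**Assumption 3.3** (Noise). *The $\xi_i$ are independent, and $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, where $\sigma>0$.*

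### 3.2 Results

Our main result is the decomposition.

**Theorem 3.1.** *There are universal constants $C$ and $\beta\in(0,1]$ with the following property. Under Assumptions 3.1 and 3.2, there exist a linear space of functions $\mathcal G$ and a convex class $\mathcal H$ such that*

$$\mathcal F\subset\mathcal G+\mathcal H,\qquad \dim\mathcal G\le Cv,\qquad \operatorname{ent}(\mathcal H,t\varepsilon)\le Cv\,t^{-\beta}\quad\text{for all }t\ge C. \tag{2}$$

*Remark 3.2.* Take $Q$ to be a point mass and $t$ so large that the entropy bound is below $\log2$. This shows that $\mathcal H$ has diameter at most $C(1+v)^{1/\beta}\varepsilon$ in the supremum norm. After one more feature is added, $\mathcal H$ can therefore be taken uniformly bounded, as in (1). Nothing is asserted about scales below $C\varepsilon$.

The size of the decomposition is optimal for every convex class, up to constant factors in size and scale.

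**Proposition 3.2.** *If $\mathcal F$ is convex and $\mathcal F\subset\mathcal G+\mathcal H$ for a linear space $\mathcal G$, then for every $u>0$,*

$$\operatorname{fat}(\mathcal F,4u)\le18\dim\mathcal G+8\operatorname{ent}(\mathcal H,u).$$

Theorem 3.1 suggests an estimator. Given the inputs, choose a $C\varepsilon$-net $\mathcal H_n\subset\mathcal H$ for $\|\cdot\|_n$ with $\log|\mathcal H_n|\le Cv$, and let

$$f_n\in\operatorname*{argmin}_{f\in\mathcal G+\mathcal H_n}\ \sum_{i=1}^n(Y_i-f(X_i))^2. \tag{3}$$

This is partially linear least squares with an unpenalized parametric part and a finite nonparametric part.

Such a fit can have infinite expected risk at new inputs [Huang and Szepesvári, 2014, Example 3.5]. We avoid this by including the test input in the design, an idea used for linear regression by Forster and Warmuth [2002]. To predict at $x$, draw a label $Y'$ uniformly from $[-\sigma,\sigma]$, insert $(x,Y')$ into the sample at a uniformly random position, and solve (3) on these $n+1$ points. Let $\tilde f_n(x)$ be the fitted value at $x$.

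**Theorem 3.3.** *Let Assumption 3.1 hold. In (i) and (ii), let Assumptions 3.2 and 3.3 hold as well.*

*(i) For every fixed design, every function $f^*$ and every $0<\delta<1$, with probability at least $1-\delta$,*

$$\|f_n-f^*\|_n^2\le C\Big(\inf_{f\in\mathcal F}\|f-f^*\|_n^2+\varepsilon^2+\frac{\sigma^2(v+\log(1/\delta))}{n}\Big).$$

*The bound also holds in expectation, without the term $\log(1/\delta)$.*

*(ii) If the noise is $\mathcal N(0,\sigma^2)$ and $\|f^*\|_\infty\le\sigma$, then for every countably supported $P$,*

$$\mathbb E\|\tilde f_n-f^*\|_P^2\le C\Big(\inf_{f\in\mathcal F}\|f-f^*\|_P^2+\varepsilon^2+\frac{\sigma^2v}{n}\Big).$$

*(iii) We have $R_n^{\rm fix}(\mathcal F)\asymp\min\{r_n(\mathcal F),\sigma^2\}$. If all functions in $\mathcal F$ are bounded by $\sigma$, then $R_n^{\rm ran}(\mathcal F)$ has the same order.*

No eigenvalue of a Gram matrix enters these bounds. If $f^*$ is only known to be bounded by some $b>\sigma$, one can add Gaussian noise to the labels and apply (ii) with $b$ in place of $\sigma$. The approximation error is multiplied by a constant, so (i) and (ii) are not excess risk bounds with leading constant one.

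*Remark 3.3.* The random design part of (iii) extends to all laws $P$ if $\mathcal F$ consists of measurable functions and has a countable subset that is dense on every finite set of inputs. For each design, use the first pair in a fixed enumeration of rational subspaces and finite rational subsets of $\mathbb R^{n+1}$ that has the required size and approximates $\mathcal F$ within $C\varepsilon$. Such a pair exists by Theorem 3.1 and boundedness, and the choice is measurable.

We can now price the parametric component, and more generally any sum of convex models. No identifiability condition is needed.

**Corollary 3.4.** *Let $\mathcal G$ be a linear space of dimension $d$, let $\mathcal F_1,\dots,\mathcal F_m$ be convex, and let $\varepsilon_1,\dots,\varepsilon_m>0$. With $C$ independent of $m$,*

$$\operatorname{fat}\Big(\mathcal G+\sum_j\mathcal F_j,\ C\sum_j\varepsilon_j\Big)\le C\Big(d+\sum_j\operatorname{fat}(\mathcal F_j,\varepsilon_j)\Big).$$

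*In particular, $r_n(\mathcal G+\mathcal H)\asymp\sigma^2d/n+r_n(\mathcal H)$ for every convex $\mathcal H$.*

Two examples delimit Theorem 3.1. In both, $\mathcal X$ is infinite and $\mathbb I_x$ is the indicator of the point $x$.

*Example 3.1* (Convexity Is Needed). The class $\{\mathbb I_x:x\in\mathcal X\}$ has dimension $1$ at every scale $\varepsilon\le1/2$. Suppose it lies in $\mathcal G+\mathcal H$. Let $Q$ be uniform on $j$ points and put $u=\frac1{10}\sqrt{2/j}$, so that the corresponding indicators are at mutual distance $10u$. By a volume comparison, at most $4^{\dim\mathcal G}$ of them lie within $u$ of one translate of $\mathcal G$. Hence $\operatorname{ent}(\mathcal H,u)+\dim\mathcal G\cdot\log4\ge\log j$, which contradicts (2) for small $\varepsilon$.

*Example 3.2* (The Norm and the Exponent). The class $\{f:\sum_x|f(x)|\le v\}$ is convex and has dimension $v$ at scale $1$. Write $v\mathbb I_x=g_x+h_x$ with $g_x$ in a finite-dimensional space. Suppose infinitely many $h_x$ lay in a set of supremum-norm diameter less than $v$. The corresponding $g_x$ would then form an infinite separated set of finite diameter, which is impossible. So (2) fails for supremum-norm entropy. By Remark 3.2, it also fails for every $\beta>1$.

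## 4 CONCLUSIONS AND FUTURE WORK

For convex classes, the partially linear form places no restriction on the model. At each scale, the fat-shattering dimension equals, up to constants in size and scale, the least possible number of features plus uniform entropy of the remainder. This gives the worst-design minimax rate of every convex class under Gaussian noise.

Several questions remain. Our exponent $\beta$ is small, and we do not know whether the limit $\beta=1$ of Example 3.2 can be approached. The features depend on the scale, and the proof gives no efficient way to compute them. Finally, it would be useful to know what the decomposition implies for other losses and for excess risk under misspecification.

## A Appendix

We first collect the tools and prove Proposition 3.2. Appendix B derives the statistical results from Theorem 3.1, which is proved in Appendix C.

Besides standard facts on Gaussian measures, we use four published results.

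**(MV)** [Mendelson and Vershynin, 2003, Theorem 1]. If the functions in $\mathcal A$ are bounded by $1$, then $\operatorname{ent}(\mathcal A,u)\le C\operatorname{fat}(\mathcal A,cu)\log(2/u)$ for $0<u<1$.

**(RV)** [Rudelson and Vershynin, 2006, Theorem 1.3]. If for some $a>1$ we have $\operatorname{fat}(\mathcal A,au)\le\frac12\operatorname{fat}(\mathcal A,u)<\infty$ for all $u>0$, then $\operatorname{ent}(\mathcal A,u)\le C_a\operatorname{fat}(\mathcal A,cu)$ for all $u>0$. Here $C_a$ depends only on $a$.

**(RS)** [Rogers and Shephard, 1957, 1958]. A convex body $D\subset\mathbb R^d$ satisfies $\operatorname{vol}(D-D)\le4^d\operatorname{vol}(D)$. If $D\subset\mathbb R^{d+j}$ is a symmetric convex body and $\pi$ is the projection onto the first $d$ coordinates, then

$$\operatorname{vol}_d(\pi D)\,\operatorname{vol}_j(D\cap\ker\pi)\le\binom{d+j}{j}\operatorname{vol}_{d+j}(D).$$

**(P)** [Pisier, 1989, Chapter 7]. For every symmetric convex body $K\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal E$ such that $N(K,t\mathcal E)$ and $N(\mathcal E,tK)$ are at most $e^{Cd/t}$ for all $t\ge1$.

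We need (RV) in a form that assumes only an upper bound on the dimension.

**Lemma A.1.** *Let $\mathcal X$ be finite and $0<\beta\le1$. If $\operatorname{fat}(\mathcal A,u)\le Vu^{-\beta}$ for all $u\ge1$, then $\operatorname{ent}(\mathcal A,u)\le C_\beta Vu^{-\beta}$ for all $u\ge C$, where $C_\beta$ depends only on $\beta$.*

*Proof.* Put $W(u)=\lfloor Vu^{-\beta}\rfloor$ for $u>1$ and $W(u)=\lfloor(V+|\mathcal X|)u^{-\beta}\rfloor$ for $u\le1$. Then $\operatorname{fat}(\mathcal A,\cdot)\le W$, and $W(au)\le W(u)/4$ for $a=4^{1/\beta}$.

Let $b_i=\max\{u:W(u)\ge i\}$. Consider the class $\mathcal A'=\mathcal A\times\prod_{i\ge1}[-b_i,b_i]$ on the disjoint union of $\mathcal X$ and $\mathbb N$. Its dimension is $\operatorname{fat}(\mathcal A,\cdot)+W$, which lies between $W$ and $2W$. Hence (RV) applies, and $\operatorname{ent}(\mathcal A,u)\le\operatorname{ent}(\mathcal A',u)\le2C_aW(cu)$. □

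Let $\gamma$ be the standard Gaussian measure on a $d$-dimensional Euclidean space with norm $|\cdot|$ and unit ball $B$, and let $\zeta\sim\gamma$. Part (ii) below is the dual Sudakov inequality with its usual proof [Ledoux and Talagrand, 1991, Chapter 3].

**Lemma A.2.** *Let $D$ be closed, convex and symmetric, with $\gamma(D)>0$.*

*(i) $\mathbb E\operatorname{dist}(\zeta,D)^2\le1+2\log(1/\gamma(D))$.*

*(ii) If $\gamma(D)\ge1/2$, then $N(\rho B,tD)\le2e^{2\rho^2/t^2}$ for all $\rho,t>0$.*

*Proof.* (i) The distance is $1$-Lipschitz, so its variance is at most $1$. If its mean is $\mu$, Gaussian concentration gives $\gamma(D)\le e^{-\mu^2/2}$.

(ii) Take points $y_i\in\rho B$ whose pairwise differences lie outside $tD$. The sets $2y_i/t+D$ are disjoint. By symmetry and Jensen's inequality, each has measure at least $e^{-2\rho^2/t^2}\gamma(D)$. This bounds the number of points, and a maximal family gives the cover. □

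The *linear part* of a vector-valued $F\in L^2(\gamma)$ is $F_1(y)=\mathbb E[F(\zeta)\langle\zeta,y\rangle]$. It is the orthogonal projection of $F$ onto the linear maps. The next lemma is the classical linearization device mentioned in the introduction.

**Lemma A.3.** *Let $q\ge1$ be an integer. There is a linear operator $U$ on $L^2(\gamma)$, applied coordinatewise to functions with values in a finite-dimensional space, with the following properties.*

*(i) If $F$ takes values in a symmetric compact convex set $D$, then $UF$ takes values in $2qD$.*

*(ii) For every Euclidean seminorm, $\mathbb E\|UF-F_1\|^2\le(q2^{-q})^2\,\mathbb E\|F-F_1\|^2$.*

*Proof.* By Bernstein's inequality, $|p'(0)|\le2q\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $q$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$ of total variation at most $2q$ with $\int p\,d\nu=p'(0)$ for all such $p$. Put

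$$UF(y)=\int\mathbb E\,F\big(\rho y+\sqrt{1-\rho^2}\,\zeta\big)\,d\nu(\rho).$$

Part (i) is immediate. The operator multiplies the Hermite component of degree $j$ by $\int\rho^j\,d\nu$. This equals $1$ for $j=1$, vanishes for the other $j\le q$, and has absolute value at most $q2^{-q}$ for $j>q$. This gives (ii). □

*Proof of Proposition 3.2.* Let $d=\dim\mathcal G$ and $k=\operatorname{ent}(\mathcal H,u)$, which we may assume finite. Let $J$ be $4u$-shattered, put $j=|J|$, and work in $L^2(Q)$ with $Q$ uniform on $J$. Then $\mathcal F|_J$ contains the $2^j$ vertices of a cube of side $8u$.

Each vertex is within $u$ of one of at most $e^k$ translates of $\mathcal G|_J$. The projections of the vertices onto one translate lie in a ball of radius $4u$, which is covered by $9^d$ balls of radius $u$. So the vertices are covered by $e^k9^d$ balls of radius $2u$.

Two vertices in one such ball differ in at most $j/4$ coordinates. By Hoeffding's inequality, a ball therefore contains at most $2^je^{-j/8}$ vertices. Hence $j/8\le k+d\log9$. □

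## B The Proofs of Theorem 3.3 and Corollary 3.4

In this section we assume Theorem 3.1.

*Part (i).* Let $\bar f=\bar g+\bar h$ be a nearest point to $f^*$ in $\mathcal G+\mathcal H_n$ for $\|\cdot\|_n$. Then

$$\|\bar f-f^*\|_n\le\inf_{f\in\mathcal F}\|f-f^*\|_n+C\varepsilon.$$

If $v=0$, then $\mathcal G+\mathcal H_n$ is a single function and we are done. So let $v\ge1$.

As a vector in $\mathbb R^n$, $f_n-\bar f$ lies in one of the subspaces $\mathcal G+\mathbb R(h-\bar h)$ with $h\in\mathcal H_n$. Let $\Xi$ be the largest Euclidean norm of the projections of the noise vector onto these subspaces. The definition of $f_n$ gives

$$\|f_n-f^*\|_n^2\le\|\bar f-f^*\|_n^2+\frac{2\Xi}{\sqrt n}\|f_n-\bar f\|_n,$$

and hence $\|f_n-f^*\|_n^2\le3\|\bar f-f^*\|_n^2+8\Xi^2/n$.

Take a $1/2$-net of the unit sphere of each subspace and apply a union bound. With probability at least $1-\delta$,

$$\Xi^2\le8\sigma^2\big((\dim\mathcal G+1)\log5+\log|\mathcal H_n|+\log(1/\delta)\big)\le C\sigma^2\big(v+\log(1/\delta)\big).$$

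This proves the first claim. Integrating the tail proves the second.

*Part (ii).* Let the test input be $X\sim P$. After it is inserted, the $n+1$ inputs are independent with law $P$, and they are independent of its position. For $|\mu|\le\sigma$, the uniform density on $[-\sigma,\sigma]$ is at most $e^2\sqrt{\pi/2}<10$ times the $\mathcal N(\mu,\sigma^2)$ density. Replacing $Y'$ by a genuine response and averaging over the position therefore gives

$$\mathbb E\big(\tilde f_n(X)-f^*(X)\big)^2\le10\,\mathbb E\|f_{n+1}-f^*\|_{n+1}^2.$$

Now apply (i) conditionally on the inputs, and use $\mathbb E\inf_f\|f-f^*\|_{n+1}^2\le\inf_f\|f-f^*\|_P^2$.

*Part (iii).* Optimizing over $\varepsilon$ in (i) and (ii) gives the upper bounds $Cr_n(\mathcal F)$. The bound $\sigma^2$ is attained by averaging the responses at each input under fixed design, and by predicting zero under random design.

For the lower bounds, put $\varepsilon^2=\frac12\min\{r_n(\mathcal F),\sigma^2\}$, which we may assume positive. The definition of $r_n$ gives $\operatorname{fat}(\mathcal F,\varepsilon)\ge n\varepsilon^2/\sigma^2$. So there is an $\varepsilon$-shattered set $J$ of size $j=\lceil n\varepsilon^2/\sigma^2\rceil\le n$. By convexity, $\mathcal F|_J$ contains all the vectors $y+\varepsilon\omega$ with $\omega\in\{-1,1\}^J$, for some $y$.

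Spread the $n$ inputs as evenly as possible over $J$, or let $P$ be uniform on $J$. In either case, the Kullback–Leibler divergence between the laws of the sample for two neighboring sign vectors is at most

$$\frac{2n}{j}\cdot\frac{(2\varepsilon)^2}{2\sigma^2}\le4.$$

Assouad's lemma [Tsybakov, 2009, Chapter 2] shows that every estimator misidentifies a constant fraction of the signs in expectation, for some $\omega$. Each point of $J$ has weight at least $1/(2j)$, so the risk is at least $c\varepsilon^2$. □

*Proof of Corollary 3.4.* We may assume that all the dimensions are finite. Theorem 3.1 gives $\mathcal F_j\subset\mathcal G_j+\mathcal H_j$. Adding covers shows that

$$\operatorname{ent}\Big(\sum_j\mathcal H_j,\ C\sum_j\varepsilon_j\Big)\le\sum_j\operatorname{ent}(\mathcal H_j,C\varepsilon_j).$$

Apply Proposition 3.2 with the linear space $\mathcal G+\sum_j\mathcal G_j$. This proves the first claim and the upper bound on $r_n(\mathcal G+\mathcal H)$. The lower bound holds because $\operatorname{fat}(\mathcal G+\mathcal H,u)\ge\max\{d,\operatorname{fat}(\mathcal H,u)\}$ for every $u$. □

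## C The Proof of Theorem 3.1

The proof rests on two lemmas, in both of which $\mathcal X$ is finite. The first finds a few inputs whose values nearly determine a function of the class.

**Lemma C.1** (Choice of Inputs). *Let $\mathcal F\subset\mathbb R^{\mathcal X}$ be compact and convex, with $\operatorname{fat}(\mathcal F,1)\le v$, and put $L=\mathcal F-\mathcal F$. There is a set $I\subset\mathcal X$ of size $d\le C_1v$ such that $L|_I$ has nonempty interior if $d\ge1$, and $L_0=\{f\in L:f|_I=0\}$ satisfies*

$$\operatorname{ent}(L_0,C_2u)\le d/u\qquad\text{for all }u\ge1.$$

*Here $C_1,C_2\ge1$ are universal.*

The second reconstructs the function linearly from those values, for all designs at once.

**Lemma C.2** (Linear Reconstruction). *There is a universal $s_0\ge2$ with the following property. Let $L\subset\mathbb R^{\mathcal X}$ be symmetric, compact and convex. Let $d\ge1$, and let $\pi:\mathbb R^{\mathcal X}\to\mathbb R^d$ be a linear map such that $\pi L$ has nonempty interior. Suppose that $L_0=L\cap\ker\pi$ satisfies $\operatorname{ent}(L_0,u)\le d/u$ for all $u\ge1$. Then for every $s\ge s_0$ there is a linear map $\Lambda:\mathbb R^d\to\mathbb R^{\mathcal X}$ with*

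$$\operatorname{ent}\big((\mathrm{Id}-\Lambda\pi)L,\ s^{10}\big)\le d/s. \tag{4}$$

The lemmas are proved in Appendices C.1 and C.2. We first deduce the theorem.

**Halving the dimension.** Let $\mathcal X$ be finite, and let $\mathcal F$ be compact and convex with $\operatorname{fat}(\mathcal F,\varepsilon)\le v$. Put $s=\max\{s_0,16C_1\}$ and $A=4C_2s^{10}$. Apply Lemma C.1 to $\mathcal F/\varepsilon$. Then apply Lemma C.2 to $L/C_2$, with $\pi$ the restriction to $I$, and let $T=\mathrm{Id}-\Lambda\pi$. If $I$ is empty, take $T=\mathrm{Id}$. Since $\mathcal F$ lies in a translate of $\mathcal F-\mathcal F$, we obtain

$$\operatorname{rank}(\mathrm{Id}-T)\le C_1v,\qquad\operatorname{ent}(T\mathcal F,A\varepsilon/4)\le v/16,\qquad\operatorname{fat}(T\mathcal F,A\varepsilon)\le v/2. \tag{5}$$

The last bound follows from the second by Proposition 3.2.

**Iteration.** Start from $\mathcal F_0=\mathcal F$. Use (5) repeatedly to define $\mathcal F_{j+1}=T_j\mathcal F_j$ with $\operatorname{fat}(\mathcal F_j,A^j\varepsilon)\le2^{-j}v$. Let $m\ge1$ be the least integer with $2^{-m}v<1$, and put $\mathcal H=\mathcal F_m$.

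The map $\mathrm{Id}-T_{m-1}\cdots T_j$ has rank at most $2C_12^{-j}v$. For $j=0$, its range is a space $\mathcal G$ of dimension at most $2C_1v$ with $\mathcal F\subset\mathcal G+\mathcal H$.

For $1\le j\le m$, the same rank bound shows that $\mathcal H$ lies in the sum of $\mathcal F_j$ and a space of dimension at most $2C_12^{-j}v$. Also, $\operatorname{ent}(\mathcal F_j,A^j\varepsilon/4)\le2^{-j}v$ by (5). Proposition 3.2 gives

$$\operatorname{fat}(\mathcal H,A^j\varepsilon)\le C2^{-j}v.$$

For $j\ge m$ the left side is zero. With $\beta=1/\log_2A$, it follows that $\operatorname{fat}(\mathcal H,uA\varepsilon)\le Cvu^{-\beta}$ for all $u\ge1$. Lemma A.1 now yields (2).

We record one more fact. If $0\in\mathcal F$, then $0\in\mathcal H$, and $\operatorname{fat}(\mathcal H,A^m\varepsilon)=0$ implies that $\mathcal H$ is bounded by $b=2A^m\varepsilon$. This number depends only on $v$ and $\varepsilon$.

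**General $\mathcal X$ and $\mathcal F$.** Translating $\mathcal F$ and $\mathcal H$ together, we may assume $0\in\mathcal F$. Take finite sets $\mathcal X'\subset\mathcal X$ and $\mathcal S\subset\mathcal F$ with $0\in\mathcal S$, and apply the construction above to $(\operatorname{conv}\mathcal S)|_{\mathcal X'}$. For $f\in\operatorname{conv}\mathcal S$ and $x\in\mathcal X'$, let $h_f(x)$ be the value of $T_{m-1}\cdots T_0(f|_{\mathcal X'})$ at $x$. For all other pairs $(f,x)$, set $h_f(x)=0$.

Ordering the pairs $(\mathcal S,\mathcal X')$ by inclusion gives a net in the compact space $[-b,b]^{\mathcal F\times\mathcal X}$. Pass to a convergent subnet, and denote its limit again by $h_f(x)$.

The map $f\mapsto h_f$ is affine, so $\mathcal H=\{h_f:f\in\mathcal F\}$ is convex. Every minor of order greater than $2C_1v$ of the array $(f(x)-h_f(x))$ vanishes. Hence $\mathcal G=\operatorname{span}\{f-h_f\}$ has dimension at most $2C_1v$.

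Finally, let $Q$ be finitely supported. If finitely many $h_f$ are at mutual $\|\cdot\|_Q$-distance greater than $2t\varepsilon$, then the same is eventually true along the subnet. Their number is thus at most $\exp(Cvt^{-\beta})$. A maximal separated set is a cover, so (2) holds with a larger constant. □

### C.1 The Proof of Lemma C.1

For $I\subset\mathcal X$, let $V(I)=\operatorname{vol}_{|I|}(L|_I)$, with $V(\emptyset)=1$. Put $a=80/c$, where $c$ is the constant in (MV). Choose $I$ to maximize $V(I)/a^{|I|}$, and let $d=|I|$. Then $V(I)\ge a^d>0$.

**The size of $I$.** Suppose $d\ge1$. Write $K=L|_I$, $D=\mathcal F|_I$ and $\Gamma=[0,a]^I$, so that $K=D-D$.

Adding a coordinate segment of length $a$ to a convex body increases its volume by $a$ times the volume of its projection along that coordinate. Applying this to each coordinate in turn, and then using maximality and (RS), we get

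$$\operatorname{vol}(K+\Gamma)=\sum_{J\subset I}a^{|J|}\,V(I\setminus J)\le2^dV(I)\le8^d\operatorname{vol}(D).$$

The function $y\mapsto\operatorname{vol}(D\cap(y-\Gamma))$ has integral $a^d\operatorname{vol}(D)$. It vanishes outside $D+\Gamma$, which lies in a translate of $K+\Gamma$. Its value at some $y$ is therefore at least $(a/8)^d$.

Map the cube $y-\Gamma$ onto $[-1,1]^I$ by a translation and a dilation. The image $\mathcal A$ of $D\cap(y-\Gamma)$ has volume at least $4^{-d}$. For $Q$ uniform on $I$, an $L^2(Q)$ ball of radius $1/40$ has volume at most $(\sqrt{2\pi e}/40)^d\le9^{-d}$. By (MV),

$$d\log(9/4)\le\operatorname{ent}(\mathcal A,1/40)\le C\operatorname{fat}(\mathcal A,c/40)\le C\operatorname{fat}(\mathcal F,ac/80)\le Cv.$$

**The entropy of $L_0$.** Let $u\ge1$, and suppose that a set $J$ of size $j\ge1$ is $(eau)$-shattered by $L_0$. Then $J$ is disjoint from $I$, and $\operatorname{vol}_j(L_0|_J)\ge(2eau)^j$. Apply (RS) to $L|_{I\cup J}$, whose section by the kernel of the restriction to $I$ is $\{0\}\times L_0|_J$. Together with maximality, this gives

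$$V(I)\,(2eau)^j\le\binom{d+j}{j}V(I\cup J)\le\big(e(1+d/j)\big)^j\,a^j\,V(I).$$

Thus $2u\le1+d/j$, and so $j\le d/u$. We have shown that $\operatorname{fat}(L_0,eau)\le d/u$ for all $u\ge1$. Lemma A.1 with $\beta=1$ completes the proof. □

### C.2 The Proof of Lemma C.2

Write $K=\pi L$. We prove (4) directly for $s\ge\sqrt d$. For $s_0\le s<\sqrt d$, we show that (4) for $s^2$ implies (4) for $s$. Repeated squaring then covers all $s\ge s_0$. None of the constants $C$ below depends on $s_0$.

**The base case.** Let $s\ge\max\{2,\sqrt d\}$. Since $\operatorname{ent}(L_0,2d)<\log2$, one ball of radius $2d$ covers $L_0$ for each $Q$. Taking point masses and using symmetry, we see that $L_0$ is bounded by $2d$.

Choose $y_1,\dots,y_d\in K$ to maximize the absolute determinant. By Cramer's rule, every point of $K$ has coefficients in $[-1,1]$ in this basis. Pick $f_j\in L$ with $\pi f_j=y_j$, and set $\Lambda y_j=f_j$. Then $(\mathrm{Id}-\Lambda\pi)L\subset(d+1)L_0$. This set is bounded by $4d^2\le s^{10}$, so (4) holds.

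**Setting up the induction step.** Let $s<\sqrt d$ and put

$$S=s^2,\qquad k=d/S>1,\qquad\tau=S^{-16}.$$

Let $q$ be the least positive integer with $q2^{-q}\le\tau$, so that $q\le C\log S$. We are given a map $T=\mathrm{Id}-\Lambda\pi$ with

$$\operatorname{ent}(TL,S^{10})\le k. \tag{6}$$

Let $\mathcal E$ be the ellipsoid that (P) provides for $K$. Choose the Euclidean structure on $\mathbb R^d$ so that $\mathcal E=2\sqrt d\,B$. Then

$$\gamma(\mathcal E)\ge3/4,\qquad N(K,S\mathcal E)\le e^{Ck},\qquad N(\mathcal E,SK)\le e^{Ck}. \tag{7}$$

**Step 1: linearizing the error for one design.** Fix $Q$, and let $L_Q=\{f\in L:\|Tf\|_Q\le S^{10}\}$. By (6), $L$ splits into at most $e^k$ cells, each of which $T$ maps into a ball of radius $S^{10}$. Differences within a cell lie in $2L_Q$, so $N(L,2L_Q)\le e^k$.

By (7), $\mathcal E$ is covered by $e^{Ck}$ translates of the symmetric compact convex set $D=2S\,\pi L_Q$. By Anderson's inequality, no translate of $D$ has larger Gaussian measure than $D$. Hence $\gamma(D)\ge e^{-Ck}$. Let $p(y)$ be the nearest point to $y$ in $D$. Lemma A.2(i) gives

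$$\mathbb E|p(\zeta)-\zeta|^2\le Ck.$$

Let $F(y)$ be the element of $2SL_Q$ of least Euclidean norm with $\pi F(y)=p(y)$. This is a Borel function of $y$. Put $w=UF$, with $U$ from Lemma A.3, so that $w$ takes values in $4qSL$. Let $M:\mathbb R^d\to\mathbb R^d$ and $\Delta:\mathbb R^d\to\mathbb R^{\mathcal X}$ be the linear parts of $p$ and $TF$.

By orthogonality, both $\|M-\mathrm{Id}\|_{\rm HS}^2$ and $\mathbb E|p(\zeta)-M\zeta|^2$ are at most $Ck$, where HS denotes the Hilbert–Schmidt norm. Similarly, since $\|TF\|_Q\le2S^{11}$, both $\mathbb E\|\Delta\zeta\|_Q^2$ and $\mathbb E\|TF(\zeta)-\Delta\zeta\|_Q^2$ are at most $4S^{22}$. We have $\pi w=Up$ and $Tw=U(TF)$. Lemma A.3(ii) therefore shows that

$$\Phi(w,M,\Delta;Q):=\frac{\|M-\mathrm{Id}\|_{\rm HS}^2}{k}+\frac{\mathbb E|\pi w(\zeta)-M\zeta|^2}{\tau^2k}+\frac{\mathbb E\|\Delta\zeta\|_Q^2}{S^{22}}+\mathbb E\|Tw(\zeta)-\Delta\zeta\|_Q^2$$

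is at most a universal constant $C_3$.

**Step 2: one choice for all designs.** Consider all triples $(w,M,\Delta)$ in which $w$ is a Borel map into $4qSL$ and $M,\Delta$ are linear. They form a convex set that does not depend on $Q$. The function $\Phi$ is convex in the triple and affine in $Q$.

Hence the vectors in $\mathbb R^{\mathcal X}$ that dominate $(\Phi(w,M,\Delta;\delta_x))_{x\in\mathcal X}$ coordinatewise, for some triple, form a convex set. Suppose this set missed $(-\infty,C_3+1)^{\mathcal X}$. Separation would then give a probability vector $Q$ with $\Phi(\cdot\,;Q)\ge C_3+1$ for every triple, contrary to Step 1. We can therefore fix one triple with

$$\Phi(w,M,\Delta;Q)\le C_3+1\qquad\text{for every }Q. \tag{8}$$

**Step 3: the new reconstruction.** By (8), at most $Ck$ singular values of $M-\mathrm{Id}$ exceed $1/2$. Let $M_2$ be the corresponding part of its singular value decomposition, and put $M_1=M-M_2$. Then

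$$\operatorname{rank}M_2\le Ck,\qquad\|M_2\|_{\rm HS}^2\le Ck,\qquad\|M_1^{-1}\|\le2.$$

Define

$$\Theta=\Delta M_1^{-1},\qquad\Lambda'=\Lambda+\Theta,\qquad T'=\mathrm{Id}-\Lambda'\pi=T-\Theta\pi.$$

These maps do not depend on the design. It remains to bound the entropy of $T'L$ for an arbitrary $Q$, which we now fix.

Write $A\prec A'$ when $\log N(A,A')\le Ck\log S$. This relation is transitive, and it is preserved by linear maps and by Minkowski sums. We use these rules a bounded number of times, so the constants remain universal.

**Step 4: a large set on which $T'$ is small.** Put

$$z(\zeta)=\pi w(\zeta)-M_1\zeta=M_2\zeta+\big(\pi w(\zeta)-M\zeta\big).$$

The definition of $\Theta$ gives the identity

$$T'w(\zeta)=\big(Tw(\zeta)-\Delta\zeta\big)-\Theta z(\zeta). \tag{9}$$

For a large universal constant $C_4$, define the symmetric compact convex sets

$$Z=C_4\sqrt k\,\big((B\cap\operatorname{range}M_2)+\tau B\big),\qquad L'=\{f\in4qSL:\ T'f\in C_4B_Q+\Theta Z\}.$$

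The set $B\cap\operatorname{range}M_2$ is covered by $(3/\tau)^{Ck}$ translates of $\tau B$, and $\sqrt k\,B\subset\mathcal E$. Thus

$$Z\prec C\tau\mathcal E. \tag{10}$$

By (8) and Markov's inequality, with probability at least $1/2$ we have both $z(\zeta)\in Z$ and $\|Tw(\zeta)-\Delta\zeta\|_Q\le C_4$. On this event, (9) gives $w(\zeta)\in L'$, and so $M_1\zeta\in\pi L'+Z$.

Consequently, $M_1^{-1}(\pi L'+Z)$ has Gaussian measure at least $1/2$. By (8), so does $\{y:\|\Delta y\|_Q\le CS^{11}\}$. Since $M_1^{-1}\mathcal E\subset4\sqrt d\,B$, we may apply Lemma A.2(ii) to both sets, with $\rho=4\sqrt d$ and $t=S$. This yields

$$\mathcal E\prec S(\pi L'+Z),\qquad\Theta\mathcal E\prec CS^{12}B_Q. \tag{11}$$

Combining the second relation with (10), and then with (6) and (7), we obtain

$$T'L'\subset C_4B_Q+\Theta Z\prec CB_Q,\qquad T'L\subset TL+\Theta K\prec CS^{13}B_Q. \tag{12}$$

**Step 5: covering the whole class.** By (7), (11), (10) and (7) again,

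$$K\prec S\mathcal E\prec S^2\pi L'+S^2Z\prec S^2\pi L'+CS^2\tau\mathcal E\prec S^2\pi L'+CS^3\tau K.$$

In other words, $K\prec\pi L''$, where $L''=S^2L'+CS^{-13}L$. We have $L''\subset CqS^3L$, and (12) gives $T'L''\prec CS^2B_Q$.

Suppose that $f,f'\in L$ have their images under $\pi$ in the same translate of $\pi L''$. Then $\pi(f-f')=\pi f''$ for some $f''\in2L''$. The function $f-f'-f''$ lies in $\ker\pi$ and in $CqS^3L$, hence in $CqS^3L_0$. This proves

$$L\prec2L''+CqS^3L_0.$$

The map $T'$ is the identity on $L_0$, and $L_0\prec SB_Q$ by hypothesis. Applying $T'$ gives $T'L\prec CqS^4B_Q$. Since $Q$ was arbitrary,

$$\operatorname{ent}\big(T'L,\ CS^4\log S\big)\le\frac{Cd\log S}{S}.$$

Choose $s_0$ so large that $C\log S\le\sqrt S$ whenever $S\ge s_0^2$. The radius is then at most $S^5=s^{10}$, and the right side is at most $d/s$. This is (4) for $s$, with the map $\Lambda'$. □
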